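# A short proof of the $s$-stage bound for group testing in arbitrary hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing on a hypergraph $\mathcal F=(V,E)$, the defective set is an unknown member of $E$. De Bonis proved a trade-off between the number of stages and the number of tests needed to find it: for hyperedges of size at most $d$, her theorem gives an $s$-stage algorithm with $O(sd^{1/s}\log|E|+sd)$ tests. We give a self-contained proof of the full theorem that consists of one union bound and one short induction. After the first stage we subtract from every hyperedge the guess that its responses would produce. What is left is an instance of the original problem with a smaller $d$. The proof yields the explicit bound $24sd^{1/s}\log|E|+2d$, and shows that all pooled tests can be fixed beforehand, up to the deletion of at most $2d$ vertices. We also derive the lower bound theorem of the same paper, in a few lines, from the information theoretic bound.

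## 1 Introduction

Group testing asks for the defective elements of a finite set, when a test on a group of elements reveals only whether the group contains a defective one. The problem goes back to Dorfman's work on blood screening [4]. In its classical form, every set of at most $d$ elements may be the defective set. Prior knowledge, for example about families or workplaces, often excludes most of these sets. The remaining ones form the hyperedges of a hypergraph $\mathcal F=(V,E)$, and one looks for algorithms whose cost is governed by $|E|$ and $d$. Since tests may be slow, one also wants to perform them in a few parallel stages.

### 1.1 Related work and our contribution

In classical group testing, two stages already attain the information theoretic bound up to a constant factor [3]. The hypergraph model is due to Gonen, Langberg and Sprintson [6]. They showed that $O(d\log|E|)$ tests suffice in one stage, and that some hypergraphs require $\Omega(\log|E|+d)$ tests with any number of stages. Vorobyev [9] gave an adaptive algorithm of the latter order for uniform hypergraphs. De Bonis [2] gave a three-stage algorithm with $O(\sqrt d\log|E|+d)$ tests, and then proved the following general result.

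**Main theorem** ([1, Theorem 4]). *Let the hyperedges of $E$ have size at most $d$, and let $d=b_0>b_1>\dots>b_s=1$ be integers. Then the defective hyperedge can be found in $s$ stages with*
$$O\left(\sum_{i=1}^{s}\frac{b_{i-1}}{b_i}\log|E|+\sum_{i=2}^{s}b_{i-2}\right)$$
*tests.*

The proof in [1] is the only one we know. It has three layers:

1. A non-adaptive algorithm from [2] discards the hyperedges that have many non-defective vertices. It rests on generalized selectors, Lovász's bound on covers, and padding with dummy vertices.
2. A second non-adaptive algorithm [1, Theorem 3] discards and shortens the hyperedges of a hypergraph whose pairwise differences are small.
3. A list of shortened candidates is carried through the stages and pruned after each of them. An invariant controls their sizes, their pairwise differences, and the uniqueness of the candidate contained in the defective hyperedge.

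Our proof keeps no list of candidates. We fix one hyperedge as the guess for each possible outcome of the first stage. If $g(e)$ denotes the guess made when $e$ is defective, we pass to the single hypergraph
$$E'=\{e\setminus g(e):e\in E\}.$$
Its hyperedges are small, so the theorem being proved applies to it with one stage fewer. The intermediate problem of layer 2 and the pruning and invariant of layer 3 are then unnecessary, and a union bound takes the place of layer 1. The whole proof is in Sections 5 and 6 and uses no outside result.

Several ingredients are known. The union bound is the random coding argument of [6, Theorem 3], applied only to distant pairs of hyperedges; its conclusion is a variant of [2, Theorem 2]. Testing the vertices of a guess individually while pooling the other vertices is done in [1, 2], and earlier in Scarlett's two-stage algorithm for the classical problem [8]. Repeatedly subtracting an estimate is standard in sparse recovery [5] and in multistage vector quantization [7]. Our contribution is the reduction from $E$ to $E'$ and the short proof that it gives. We do not claim a better order of magnitude than the main theorem gives for the best choice of the $b_i$.

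The other principal result of [1] is a lower bound for non-adaptive algorithms. Section 4, which is independent of the later sections, gives a short proof of it and a counterexample to one of the corollaries drawn from it. All references to [1] are to its April 2024 version.

## 2 Notations and terminology

We write $[n]=\{1,\dots,n\}$, and $e\triangle f$ for the symmetric difference of two sets. A hypergraph on a finite vertex set $V$ is identified with its set $E$ of hyperedges. Hyperedges may be empty or contained in one another, and a vertex need not belong to any hyperedge. The hypergraph is *$d$-uniform* if every hyperedge has size $d$. The symbols $\log$ and $\ln$ denote logarithms to the bases $2$ and $\mathrm e$.

## 3 The group testing model

We are given $E$ and must find an unknown *defective hyperedge* $e^*\in E$. A test on a group $T\subseteq V$ tells us whether $T\cap e^*$ is empty. An *$s$-stage algorithm* performs its tests in at most $s$ batches, each chosen from the responses to the earlier batches. Algorithms are deterministic and must succeed for every $e^*$, and tests are counted in the worst case.

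Given groups $T_1,\dots,T_t$, the *response vector* of a hyperedge $e$ records which of them meet $e$. If distinct hyperedges have distinct response vectors, the incidence matrix of the groups is an *$E$-separable code of length $t$* [2]. These codes correspond to one-stage, or *non-adaptive*, algorithms.

For any sets $T$, $e^*$ and $f$ we have
$$(T\setminus f)\cap e^*=T\cap(e^*\setminus f).\tag{1}$$
Hence, if a known set $f$ is deleted from every group that an algorithm tests, the algorithm receives exactly the responses it would receive if the defective set were $e^*\setminus f$.

## 4 The lower bound on the length of $E$-separable codes

Theorem 1 of [1] states that $t\ge L$, in the notation below. It is proved there by compressing set families and estimating entropies. Counting is enough.

**Theorem 1.** *Let $E$ be a nonempty $d$-uniform hypergraph on $[n]$. Let $v$ be a positive integer and $c\in[1,3/2)$, with $v<d\le\frac{3v}{2c}$. Then the length $t$ of any $E$-separable code satisfies*
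$$t\ \ge\ \log|E|\ \ge\ L:=\frac{v}{c(d-v/c)\log\frac{\mathrm e v}{c(d-v/c)}}\,\log\frac{|E|}{n^{v/c}}.$$

*Proof.* There are at most $2^t$ response vectors, so $t\ge\log|E|$. Put $z=v/c$ and $r=d-z$, so that $0<r\le z/2$. From $|E|\le n^d$ we get $|E|/n^z\le|E|^{r/d}$. Therefore
$$L=\frac{z}{r\log(\mathrm ez/r)}\log\frac{|E|}{n^z}\le\frac{z}{d\log(\mathrm ez/r)}\log|E|\le\log|E|.\qquad\square$$

**Remark.** Corollary 2 of [1] asserts a bound that can exceed $\log|E|$. It assumes in addition that distinct hyperedges share at most $v$ vertices and that $|E|\ge n^{\tilde cv}$ for a constant $\tilde c\in(1/c,1)$. For $v=d-1$ its conclusion is $t=\Omega(\frac d{\log d}\log|E|)$. This does not hold as stated.

Take $d\ge6$, $v=d-1$, $c=5/4$ and $\tilde c=9/10$. Let $V$ consist of $d$ disjoint blocks of size $2^k\ge d^{d-1}$, and let $E$ consist of all sets with exactly one vertex in each block. Then $|E|=2^{kd}\ge(d2^k)^{d-1}=n^v$, and all the hypotheses are met. Label each block with the $k$-bit strings. For each block and each $j\in[k]$, test the vertices of that block whose $j$-th bit is $1$. These $kd=\log|E|$ tests determine the defective hyperedge, which contradicts the asserted bound as $d\to\infty$.

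## 5 A non-adaptive algorithm that approximates the defective hyperedge

One stage of random tests determines the defective hyperedge up to a small symmetric difference.

**Lemma 1.** *Let $d\ge1$, $q\ge2$ and $m\ge2$ be real numbers, and put $t=\lceil16q\ln m\rceil$. Let $E$ have at most $m$ hyperedges, each of size at most $d$. Then there are $t$ groups such that any $e,f\in E$ with the same response vector satisfy $|e\triangle f|<d/q$.*

*Proof.* Form $t$ groups by placing each vertex in each group independently with probability $p=1/(4d)$. Fix $e,f\in E$ with $|e\triangle f|\ge d/q$. A group meets exactly one of $e$ and $f$ if it contains one vertex of $e\triangle f$ and no other vertex of $e\cup f$. This happens with probability
$$|e\triangle f|\,p\,(1-p)^{|e\cup f|-1}\ \ge\ \frac dq\,p\,(1-2dp)=\frac1{8q}.$$
So $e$ and $f$ have the same response vector with probability at most $\exp(-t/(8q))\le m^{-2}$. There are fewer than $m^2$ such pairs, so some choice of the groups distinguishes all of them. $\square$

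## 6 An $s$-stage algorithm for general hypergraphs

**Theorem 2.** *Let $d,q,m,t$ and $E$ be as in Lemma 1, and let $s$ be a positive integer with $d\le q^s$. Then an $s$-stage algorithm finds the defective hyperedge with at most $st+2d$ tests. If $d\le q$, one stage of $t$ tests suffices.*

*Proof.* We use induction on $s$, keeping $q$, $m$ and hence $t$ fixed. The first stage tests the groups of Lemma 1. For each response vector that occurs, fix one hyperedge that produces it, and let $g(e)$ be the hyperedge fixed for the response vector of $e$. Then
$$|e\triangle g(e)|<d/q\qquad\text{for every }e\in E,$$
and the first stage reveals $f=g(e^*)$. If $d\le q$, as is the case when $s=1$, then $f=e^*$ and we are done.

Otherwise $1<d/q\le q^{s-1}$. The hypergraph
$$E'=\{e\setminus g(e):e\in E\}$$
has at most $m$ hyperedges, each of size at most $d/q$, and $e^*\setminus f$ is one of them. By induction, $E'$ has an $(s-1)$-stage algorithm with at most $(s-1)t+2d/q$ tests. Run that algorithm with $f$ deleted from every group. By (1), it finds $e^*\setminus f$. In the last stage, also test each vertex of $f$ on its own. This gives $e^*\cap f$, and hence $e^*$. Since $q\ge2$, the number of tests is at most
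$$t+\bigl((s-1)t+2d/q\bigr)+d\ \le\ st+2d.\qquad\square$$

It remains to choose $q$.

**Corollary 1.** *Let $d$ and $s$ be positive integers, and let the hyperedges of $E$ have size at most $d$. Then an $s$-stage algorithm finds the defective hyperedge with at most*
$$24\,s\,d^{1/s}\log|E|+2d$$
*tests. For $s=1$ the term $2d$ can be omitted.*

*Proof.* If $|E|=1$, no test is needed. Otherwise apply Theorem 2 with $m=|E|$ and $q=2d^{1/s}$, for which
$$t\le(32\ln2+1)\,d^{1/s}\log|E|\le24\,d^{1/s}\log|E|.\qquad\square$$

This one algorithm meets the bound of the main theorem for every choice of the $b_i$.

**Corollary 2** (the main theorem). *For all integers $d=b_0>b_1>\dots>b_s=1$, the algorithm of Corollary 1 uses at most*
$$24\sum_{i=1}^s\frac{b_{i-1}}{b_i}\log|E|+2\sum_{i=2}^sb_{i-2}$$
*tests.*

*Proof.* The $s$ ratios $b_{i-1}/b_i$ have product $d$. By the inequality of arithmetic and geometric means, their sum is at least $sd^{1/s}$. If $s\ge2$, the second sum contains $b_0=d$. If $s=1$, no additive term is needed. $\square$

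Corollary 1 also contains Corollaries 3–5 of [1]. It gives the bound $O(sd^{1/s}\log|E|+sd)$ with $d$ in place of $sd$, and in particular $O(\sqrt d\log|E|+d)$ tests in two stages and $O(d^{1/3}\log|E|+d)$ tests in three.

Finally, we compare how the two algorithms use adaptivity. In [1], each stage is designed for the candidates that survived the earlier stages, and the individual tests help to decide which candidates survive. Here $E'$ is defined before any response is seen, and the individual tests are used only to write down the answer. Unrolling the induction therefore gives at most $s$ lists of $t$ groups, each with its table of guesses, and all of these can be prepared beforehand. The algorithm starts with $S=\emptyset$. Each stage tests the next list with $S$ deleted and looks up a guess, which is added to $S$ unless the stage is the last. The last stage also tests the vertices of $S$ individually, and there are at most $d+d/q+\dots\le2d$ of them. The output is the last guess together with the vertices of $S$ that tested positive.
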